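\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{Cycles on the Simplex with Fixed Step-Size via Alternating Play}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In unconstrained zero-sum games, alternating gradient descent with a fixed step-size has finite regret against every opponent, preserves volume, and is Poincar\'e recurrent. We determine which of these properties can be combined when strategies are probability distributions. We give two learning rules with fixed step-size that are recurrent in zero-sum games of any size with a fully mixed equilibrium. The first is randomized and has regret at most $8\log k$ on $k$ actions against every opponent. The second is deterministic and preserves volume: it is alternating mirror descent, with a mirror map that can be taken arbitrarily close to that of multiplicative weights on compact sets. We then show that the two cannot be merged. No learning rule on the simplex, whatever its memory, both preserves volume and has its regret bounded by an energy whose sublevel sets have finite volume.
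\end{abstract}

\begin{table}[h]
\centering\small
\begin{tabular}{llccc}
\hline
Learning rule & Strategies & Finite regret & Preserves volume & Recurrent\\
\hline
Alternating gradient descent \cite{BGP} & $\R^k$ & yes & yes & yes\\
Safe play (Theorems \ref{thm:regret} and \ref{thm:safe}) & simplex & yes & no & yes\\
Alternating mirror descent (Theorem \ref{thm:md}) & simplex & no & yes & yes\\
\hline
\end{tabular}
\caption{Guarantees with fixed step-size. Regret is measured against arbitrary opponents. Theorem \ref{thm:impossible} shows that the first two properties conflict on the simplex.}
\end{table}

\section{Introduction}

Learning in zero-sum games is often said to cycle. In continuous time this is a theorem. If the game has a fully mixed equilibrium, then almost every trajectory of the replicator dynamics, or of other Follow-the-Regularized-Leader dynamics, returns arbitrarily close to its starting point infinitely often \cite{PS,MPP}. The same dynamics have finite regret against every opponent. Algorithms take discrete steps, however, and when the agents take them simultaneously the strategies drift away from equilibrium \cite{BP}.

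Bailey, Gidel and Piliouras \cite{BGP} showed that taking turns restores the continuous-time behavior. Alternating gradient descent has an energy that bounds the regret and confines the orbits. It also preserves volume, so Poincar\'e's theorem gives recurrence. Their agents choose arbitrary vectors in $\R^k$, which makes the dynamics linear, and they suggest that the energy argument may extend to other geometries. The main case is the simplex, since that is where matrix games are played.

The regret half of this program has been very successful. For alternating mirror descent in self-play, the sum of the regrets over $T$ rounds was bounded by $O(T^{1/3})$ \cite{WTP}, then $O(T^{1/5})$ \cite{KWW}, and recently $O(\log T)$ \cite{NK}. Projected alternating gradient descent converges on average at rate $O(1/T)$ \cite{NIKD}. Against arbitrary opponents, bounds of order $T^{1/3}$ \cite{CCKPSV,HLLZ} were followed by the optimal bound $\Theta(\log k)$ of Tao and Zheng \cite{TZ}; see also Zhang \cite{Zhang}.

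Much less is known about cycles. The unconstrained analysis has been extended to more agents \cite{Bailey}, and individual periodic orbits of alternating multiplicative weights have been constructed in $2\times2$ games \cite{OMWU}. To our knowledge, no discrete-time learning rule has been shown to be recurrent in general matrix games with a fully mixed equilibrium. Each natural candidate lacks one ingredient. Alternating mirror descent preserves volume, but its energy is only a formal power series \cite{KWW,HLW}, and the error of a truncation can accumulate. The rules with finite regret rest on a potential that moves in one direction, which works against returning to the start.

\subsection*{Our Contributions}

We first show that finite regret and cycles can coexist on the simplex. Our agent stores her regret vector and chooses at random among the strategies that keep a certain slack nonnegative. Her regret is at most $8\log k$ for every opponent and every outcome of her randomness (Theorem \ref{thm:regret}). This bound equals that of \cite{TZ}. What is new is that every move can be reversed. We use this to prove that in self-play, from every initial condition, the orbit is almost surely dense in a compact energy surface (Theorem \ref{thm:safe}).

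We then prove Poincar\'e recurrence for a deterministic rule with no extra memory. It is alternating mirror descent with a slightly modified softmax map and a fixed step-size of order $1/k$ (Theorem \ref{thm:md}). The proof needs neither a conserved quantity nor bounded orbits. For our mirror map, an infinite part of the formal energy series converges. The change of its sum in one round is integrable over the whole state space, and this leaves no room for a set of positive volume to escape.

Finally, we show that new arguments were necessary. The proof scheme of \cite{BGP} combines volume preservation with a confining energy that bounds the regret. No learning rule on the simplex has both, whatever its state space (Theorem \ref{thm:impossible}).

\section{Preliminaries}

Agent $i\in\{1,2\}$ selects a strategy in the simplex $\Delta^{k_i}\subset\R^{k_i}$, where $k_i\ge2$. Given $A\in[-1,1]^{k_1\times k_2}$, the agents play
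\begin{equation}\tag{Zero-Sum Game}
\max_{x_1\in\Delta^{k_1}}\ \min_{x_2\in\Delta^{k_2}}\ \ip{x_1}{Ax_2}.
\end{equation}
As in continuous time \cite{MPP}, the recurrence theorems assume a fully mixed equilibrium $(u_1,u_2)$. Thus all entries of $u_1,u_2$ are positive, $Au_2=\gamma\one$ and $A^\intercal u_1=\gamma\one$, where $\gamma$ is the value. If $x_2$ is any strategy for which $Ax_2$ is a constant vector, then pairing with $u_1$ shows that $Ax_2=\gamma\one$. The same holds for $A^\intercal x_1$.

\subsection{Alternating Play and Regret}

An agent holds a strategy $x^t$, observes a payoff vector $v^t\in[-1,1]^k$, and then selects $x^{t+1}$. She knows nothing else about the game. In a \emph{round} of self-play agent 1 moves first, so
\[
v_1^t=Ax_2^t,\qquad v_2^t=-A^\intercal x_1^{t+1}.
\]
Each payoff vector is faced by two consecutive strategies. Following \cite{BGP}, the regret against $u\in\Delta^k$ is
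\begin{equation}\tag{Regret}
\mathrm{Reg}_T(u)=\sum_{t=0}^{T-1}\ip{2u-x^t-x^{t+1}}{v^t}.
\end{equation}
An orbit $(s^t)$ is \emph{recurrent} if $s^{t_n}\to s^0$ along some sequence $t_n\to\infty$. A deterministic system is \emph{Poincar\'e recurrent} if Lebesgue-almost every initial condition has a recurrent orbit.

\subsection{Softmax}

Write $\osc(y)=\max_jy_j-\min_jy_j$, and write $y\equiv y'$ if $y-y'\in\R\one$. Let $\phi(y)=\log\sum_je^{y_j}$, and let $\sigma=\nabla\phi$ be the softmax map. We use the bounds
\begin{equation}\label{eq:softmax}
\begin{gathered}
\sigma(b)\le e^{\osc(a-b)}\sigma(a),\qquad
\nabla^2\phi(b)\preceq e^{\osc(a-b)}\nabla^2\phi(a),\\
\|\sigma(a)-\sigma(b)\|_1\le\tfrac12\osc(a-b).
\end{gathered}
\end{equation}
The first is immediate. It implies the second, because $\ip{w}{\nabla^2\phi(a)w}=\min_c\sum_j\sigma_j(a)(w_j-c)^2$. The third holds because $\|\nabla^2\phi(a)w\|_1$ is the mean absolute deviation of $w$ under $\sigma(a)$.

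\section{Bounded Regret with Fixed Step-Size via Reversible Moves}\label{sec:regret}

Fix $0<\eta\le1/4$. The state of the agent is a pair $(y,x)\in\R^k\times\Delta^k$. When she observes $v$ and selects $x'$, her state becomes $(y',x')$, where
\begin{equation}\label{eq:move}
y'=y+\eta\big(v-\tfrac12\ip{x+x'}{v}\one\big).
\end{equation}
The vector $y$ records her regret, since $y^T_j-y^0_j=\frac\eta2\mathrm{Reg}_T(e_j)$. The move is also reversible: relation \eqref{eq:move} is unchanged if we exchange the two states and replace $v$ by $-v$.

To decide which states are allowed, we use the symmetric function
\[
W(a,b)=6\phi\big(\tfrac{a+b}2\big)-2\phi(a)-2\phi(b),\qquad
\nabla_1W(a,b)=3\sigma\big(\tfrac{a+b}2\big)-2\sigma(a).
\]
It satisfies $W(a,a)=2\phi(a)$ and $W(a+c\one,b)=W(a,b)+c$. Suppose that $\osc(a-b)\le0.55$. Since $e^{0.275}<4/3$, the bounds \eqref{eq:softmax} give $\nabla_1W(a,b)\in\Delta^k$. They also show that
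\[
\nabla_1^2W(a,b)=\tfrac32\nabla^2\phi\big(\tfrac{a+b}2\big)-2\nabla^2\phi(a)
\]
is negative definite modulo $\one$. So near the diagonal, $W$ is strictly concave in each argument modulo $\one$. Functions of this kind go back to Burkholder \cite{Burkholder}, and Foster, Rakhlin and Sridharan \cite{FRS} introduced them to online learning.

Define the \emph{slack} of a state by
\begin{equation}\label{eq:slack}
\delta(y,x)=\min_{\osc(h)\le0.55}\big\{\ip{x}{h}-W(y+h,y)\big\},
\end{equation}
and call the state \emph{safe} if $\delta(y,x)\ge0$. The slack is continuous, is concave in $x$, and satisfies $\delta(y+c\one,x)=\delta(y,x)-2c$. A vector $h$ with $\osc(h)\le1/2$ attains the minimum if and only if $x=\nabla_1W(y+h,y)$. In particular,
\begin{equation}\label{eq:slackbound}
\delta(y,x)\le-2\phi(y),\quad\text{with equality if and only if }x=\sigma(y).
\end{equation}
The next lemma shows that the agent can always avoid losing slack.

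\begin{lemma}\label{lem:move}
Every move \eqref{eq:move} satisfies
\[
\delta(y',x')\le D\quad\text{and}\quad\delta(y,x)\le D,\qquad\text{where }D=\eta\ip{x}{v}-W(y+\eta v,y).
\]
The first inequality is an equality if and only if $x'$ is the \emph{cautious reply} $\nabla_1W(y,y+\eta v)$. The second is an equality if and only if $x=\nabla_1W(y+\eta v,y)$.
\end{lemma}

\begin{proof}
We have $\osc(\eta v)\le1/2$ and $\delta(y',x')=\delta(y+\eta v,x')+\eta\ip{x+x'}{v}$. For the first claim, take $h=-\eta v$ in the definition of $\delta(y+\eta v,x')$ and use the symmetry of $W$. For the second, take $h=\eta v$ in the definition of $\delta(y,x)$.
\end{proof}

For a safe state $(y,x)$, let $C(y,x,v)$ be the set of $x'\in\Delta^k$ for which $(y',x')$ is safe. This set is compact and convex, and it contains the cautious reply. Our learning rule draws independent \emph{proposals} $z^0,z^1,\dots$ from a fixed distribution with full support on $\Delta^k$ and plays
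\begin{equation}\tag{SafePlay}\label{eq:safeplay}
x^{t+1}=\operatorname*{argmin}_{x\in C(y^t,x^t,v^t)}\|x-z^t\|_2 .
\end{equation}

The new state is a continuous function of $(y,x,v,z)$. To see this, note that $C$ has a closed graph. It is lower semicontinuous where $D>0$, because by concavity the replies with positive slack are dense in it. Where $D=0$ it consists of the cautious reply alone, and that reply is a continuous selection. So $C$ is continuous, and so is the projection onto it.

\begin{theorem}\label{thm:regret}
An agent who uses \eqref{eq:safeplay} from a safe state has $\mathrm{Reg}_T(e_j)\le-2y_j^0/\eta$ for all $T$ and $j$, whatever the proposals and the payoff vectors are. Every fully mixed $x^0$ gives a safe state $(\log x^0,x^0)$. With $x^0$ uniform and $\eta=1/4$, the regret is at most $8\log k$.
\end{theorem}

\begin{proof}
Every state reached is safe. By \eqref{eq:slackbound}, $y^T_j\le\phi(y^T)\le0$, which is the regret bound. The same relation gives $\delta(\log x^0,x^0)=0$.
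\end{proof}

\section{Recurrence and Bounded Orbits with Finite Regret}\label{sec:safe}

In this section both agents use \eqref{eq:safeplay}, with step-sizes $\eta_1,\eta_2\le1/4$ and independent proposals. A joint state is $s=(y_1,x_1,y_2,x_2)$, and $\delta_1,\delta_2$ denote its two slacks. Its \emph{energy} is
\[
E(s)=\tfrac12\ip{x_1}{Ax_2}-\frac{\ip{u_1}{y_1}}{\eta_1}-\frac{\ip{u_2}{y_2}}{\eta_2}.
\]
The \emph{energy surface} $\Sigma$ of a safe initial state $s^0$ is the set of joint states with $\delta_1,\delta_2\ge0$ and
\[
E(s)=E(s^0),\qquad y_1-y_1^0\in\range(A)+\R\one,\qquad y_2-y_2^0\in\range(A^\intercal)+\R\one.
\]

\begin{theorem}[Finite regret and cycles]\label{thm:safe}
Suppose that $A$ is not constant and has a fully mixed equilibrium. From every safe initial state, the orbit of \eqref{eq:safeplay} stays in the compact set $\Sigma$. With probability one it visits every nonempty open subset of $\Sigma$ infinitely often. In particular, it is almost surely recurrent.
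\end{theorem}

If $A$ is constant then recurrence is trivial: $y_i$ never moves, and the proposals are projected onto a fixed set that contains $x_i^0$.

We prove Theorem \ref{thm:safe} by showing that safe moves lead from any state of $\Sigma$ to a neighborhood of any other. Cautious play converts distance from equilibrium into slack. Reversing it converts the slack back.

\subsection{Bounded Orbits}

\begin{lemma}\label{lem:surface}
The set $\Sigma$ is compact, and a round of safe moves that starts in $\Sigma$ ends in $\Sigma$.
\end{lemma}

\begin{proof}
In one round, $\ip{u_1}{y_1}/\eta_1$ changes by $\gamma-\frac12\ip{x_1+x_1'}{Ax_2}$, and $\ip{u_2}{y_2}/\eta_2$ changes by $-\gamma+\frac12\ip{x_1'}{A(x_2+x_2')}$. The sum is $\frac12\ip{x_1'}{Ax_2'}-\frac12\ip{x_1}{Ax_2}$, so $E$ is conserved. The range conditions are preserved by \eqref{eq:move}. Finally, $\Sigma$ is closed, and on it $y_1,y_2\le0$ coordinatewise. Since $u_1,u_2$ are positive, the value of $E$ bounds each coordinate from below.
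\end{proof}

\subsection{Cautious Play Comes to Rest}

Call a joint state a \emph{rest state} if $x_i=\sigma(y_i)$ for both agents and the vectors $Ax_2$ and $A^\intercal x_1$ are constant. The \emph{cautious orbit} of a state is obtained when both agents always use the cautious reply. By Lemma \ref{lem:move}, both slacks are nondecreasing along it.

\begin{lemma}\label{lem:rest}
If both slacks are constant along the cautious orbit of $s\in\Sigma$, then $s$ is a rest state. Consequently, every limit point of a cautious orbit in $\Sigma$ is a rest state.
\end{lemma}

\begin{proof}
Both inequalities of Lemma \ref{lem:move} are equalities at every step. So for each agent and every $t\ge0$,
\begin{equation}\label{eq:tight}
x^t=\nabla_1W(y^{t+1},y^t),\qquad x^{t+1}=\nabla_1W(y^t,y^{t+1}).
\end{equation}
Thus $\nabla_1W(y^{t+2},y^{t+1})=\nabla_1W(y^t,y^{t+1})$. Strict concavity gives $y^{t+2}\equiv y^t$, that is, $v^{t+1}\equiv-v^t$. Hence $\omega_i=\osc(v_i^t)$ does not depend on $t$. Subtracting the equations in \eqref{eq:tight} and using \eqref{eq:softmax} gives
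\[
\|x_i^{t+1}-x_i^t\|_1=2\|\sigma(y_i^{t+1})-\sigma(y_i^t)\|_1\le\eta_i\omega_i .
\]
Therefore
\[
2\omega_1=\osc(v_1^{t+1}-v_1^t)\le2\|x_2^{t+1}-x_2^t\|_1\le2\eta_2\omega_2,
\]
and likewise $\omega_2\le\eta_1\omega_1$. It follows that $\omega_1=\omega_2=0$. Then $y_i^t$ is constant and \eqref{eq:tight} gives $x_i^t=\sigma(y_i^0)$, so $s$ is a rest state.

For the second claim, a cautious round is a continuous map of the compact set $\Sigma$. The limit points of an orbit form a forward invariant set, and on this set each monotone slack equals its limit.
\end{proof}

\begin{lemma}\label{lem:segment}
There are fully mixed strategies $\bar x_1,\bar x_2$ and a number $c\ge0$ such that the rest states of $\Sigma$ are exactly the states with
\[
x_i=\bar x_i,\qquad y_i=\log\bar x_i-\tfrac12\delta_i\one,\qquad\delta_1,\delta_2\ge0,\qquad\delta_1/\eta_1+\delta_2/\eta_2=c.
\]
If $c=0$ then $\Sigma$ is a single point.
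\end{lemma}

\begin{proof}
Rest states exist by Lemma \ref{lem:rest}. Take two of them, $s$ and $s'$. The vector $x_1-x_1'$ is orthogonal to $\one$ and to $\range(A)$, so $\ip{\sigma(y_1)-\sigma(y_1')}{y_1-y_1'}=0$. Strict convexity of $\phi$ modulo $\one$ gives $x_1=x_1'$, and in the same way $x_2=x_2'$. The description now follows from \eqref{eq:slackbound} and the energy constraint. If $c=0$, then along any cautious orbit the slacks are nonnegative, nondecreasing and tend to $0$. They are therefore constant, and every state of $\Sigma$ is the unique rest state.
\end{proof}

\subsection{Returning from Rest}

From now on assume $c>0$. Call a rest state \emph{interior} if both of its slacks are positive.

\begin{lemma}\label{lem:local}
From an interior rest state $r\in\Sigma$, every state of $\Sigma$ sufficiently close to $r$ can be reached exactly by five rounds of safe moves.
\end{lemma}

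\begin{proof}
Start at $r$ at time $0$ and write $x_i^t=\bar x_i+\xi_i^t$, with $\xi_i^t\perp\one$ and $\xi_i^0=0$. If all the $\xi_i^t$ are small, the states stay near $r$ for five rounds, so all moves are safe. By \eqref{eq:move},
\begin{equation}\label{eq:control}
y_1^5-y_1^0=\eta_1(Aa_2-Q\one),\qquad y_2^5-y_2^0\equiv-\eta_2A^\intercal a_1,
\end{equation}
where
\[
a_1=\sum_{t=1}^5\xi_1^t,\qquad a_2=\sum_{t=0}^4\xi_2^t,\qquad Q=\frac12\sum_{t=0}^4\ip{\xi_1^t+\xi_1^{t+1}}{A\xi_2^t}.
\]
Since $Au_2=\gamma\one$, we have $\range(A)+\R\one=A(\one^\perp)+\R\one$, and similarly for $A^\intercal$. So a target in $\Sigma$ near $r$ satisfies \eqref{eq:control} for some small $a_1,a_2\perp\one$ and some small $Q$. It also prescribes small vectors $\xi_1^5,\xi_2^5$.

As $A$ is not constant, some number $\ip{e_j-u_1}{A(e_l-u_2)}=A_{jl}-\gamma$ is nonzero. Hence there are $d_1,d_2\perp\one$ of size $O(\sqrt{|Q|})$ with $\ip{d_1}{Ad_2}=2Q$. Choose
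\[
(\xi_1^1,\dots,\xi_1^4)=(d_1,\,0,\,0,\,a_1-d_1-\xi_1^5),\qquad
(\xi_2^1,\dots,\xi_2^4)=(d_2,\,a_2-d_2,\,0,\,0).
\]
These choices produce the required $a_1,a_2,Q$. The final state agrees with the target in $x_1,x_2,y_1$, and in $y_2$ modulo $\one$. The two states have the same energy, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:safe}]
By Lemmas \ref{lem:surface} and \ref{lem:segment}, only the case $c>0$ remains. Write $s\leadsto s'$ if every neighborhood of $s'$ can be reached from $s$ by rounds of safe moves. Any safe move is produced by proposing it, and the update is continuous. Hence $\leadsto$ is transitive.

\emph{Step 1: every $s\in\Sigma$ leads to some interior rest state.} By Lemma \ref{lem:rest}, $s\leadsto r$ for a rest state $r$. Suppose that one agent has zero slack at $r$, so that her opponent has positive slack. Since $A$ is not constant, he can make a small deviation that keeps his slack positive and makes her payoff vector $v$ nonconstant. Her strategy is $\nabla_1W(y,y)$, which differs from $\nabla_1W(y+\eta v,y)$. By Lemma \ref{lem:move}, her cautious reply has positive slack. Cautious play then leads to an interior rest state.

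\emph{Step 2: $s$ leads to every interior rest state.} The interior rest states form an open segment. The subset of those $r$ with $s\leadsto r$ is nonempty by Step 1, relatively closed by definition, and open by Lemma \ref{lem:local}. So it is the whole segment.

\emph{Step 3: an interior rest state $r$ leads to every $s'\in\Sigma$.} Read a round of safe moves backwards. By the reversibility of \eqref{eq:move}, agent 2 makes a safe move with payoff vector $A^\intercal x_1$, and then agent 1 makes one with payoff vector $-Ax_2$. This is a round of the game $A^\intercal$ in which agent 2 moves first and maximizes. Conversely, every safe round of that game is a safe round of ours read backwards. That game has the same fully mixed equilibrium, energy surface and rest states. By Step 2 for that game, there are states of $\Sigma$ arbitrarily close to $r$ from which forward rounds reach $s'$ exactly. By Lemma \ref{lem:local}, one of them can be reached from $r$.

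\emph{Step 4: random proposals find these paths.} Let $U$ be a nonempty open subset of $\Sigma$. By Steps 2 and 3, each $s\in\Sigma$ has a finite sequence of proposals that takes it into $U$. By continuity, all nearby sequences take all nearby states into $U$. Compactness and full support give $n$ and $\alpha>0$ such that, from every state, the orbit enters $U$ within $n$ rounds with probability at least $\alpha$. By the Markov property, it almost surely visits $U$ infinitely often. Apply this to a countable base of $\Sigma$.
\end{proof}

\section{Recurrence of Alternating Mirror Descent}\label{sec:md}

We now turn to a deterministic rule whose only state is the current strategy. We make two changes to the softmax map, both controlled by a parameter $\varepsilon\in(0,1]$.

The first change makes the map slowly varying at infinity. We add a barrier to the entropy and set
\[
g(y)=\max_{x\in\operatorname{relint}\Delta^k}\Big\{\ip{x}{y}-\sum_jx_j\log x_j-\frac{\varepsilon}{x_1\cdots x_k}\Big\}.
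\]
The maximizer is $q(y)=\nabla g(y)$.

The second change removes high frequencies. Fix a Schwartz probability density $K$ on $\R^k$ whose Fourier transform $\hat K(\omega)=\int e^{-i\ip{\omega}{z}}K(z)\,dz$ is supported in $\{\|\omega\|_1\le1/2\}$. For example, normalize the square of a real Schwartz function with spectrum in $\{\|\omega\|_1\le1/4\}$. Set
\[
f(y)=\int g(y+\varepsilon z)K(z)\,dz,\qquad p(y)=\nabla f(y)=\int q(y+\varepsilon z)K(z)\,dz .
\]
The map $p$ does not depend on the game, and it tends to $\sigma$ uniformly on compact sets as $\varepsilon\to0$.

The function $f$ is smooth, $f(y+c\one)=f(y)+c$, and $\nabla^2f$ is positive definite modulo $\one$. Write $[y]=1+\osc(y)$. For each fully mixed $u$ there are $c_0,C_0>0$ with
\begin{equation}\label{eq:coercive}
c_0[y]-C_0\le f(y)-\ip{u}{y}\le[y]+C_0 .
\end{equation}
Indeed, $f-g$ is bounded, $g(y)\le\max_jy_j+\log k$, and the lower bound follows by trying the points $(u+e_j)/2$ in the definition of $g$. Hence $p$ is a diffeomorphism from $\R^k/\R\one$ onto the fully mixed strategies. With one such map for each agent, we study
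\begin{equation}\tag{AltMD}\label{eq:md}
y_1^{t+1}=y_1^t+\eta_1Ax_2^t,\qquad y_2^{t+1}=y_2^t-\eta_2A^\intercal x_1^{t+1},\qquad x_i^t=p_i(y_i^t).
\end{equation}
This is the alternating mirror descent of \cite{WTP} with regularizers $f_1^*$ and $f_2^*$.

\begin{theorem}[Recurrence of mirror descent]\label{thm:md}
Suppose that $A$ has a fully mixed equilibrium and that
\[
\theta:=\frac{\max\{\eta_1,\eta_2\}}{\varepsilon}\le\frac1{10\max\{k_1,k_2\}}.
\]
Then \eqref{eq:md} is Poincar\'e recurrent: for almost every $(x_1^0,x_2^0)$ there are times $t_n\to\infty$ with $(x_1^{t_n},x_2^{t_n})\to(x_1^0,x_2^0)$. Moreover, from every fully mixed initial condition, the time-averaged strategies have duality gap $O(T^{-1+10\theta})$.
\end{theorem}

One round is the map $\Phi=S_2\circ S_1$, where
\[
S_1(y_1,y_2)=(y_1+\eta_1Ap_2(y_2),\,y_2),\qquad S_2(y_1,y_2)=(y_1,\,y_2-\eta_2A^\intercal p_1(y_1)).
\]
As in \cite{BGP}, both stages are shears. So $\Phi$ induces a volume preserving diffeomorphism of $\mathcal Y=(\R^{k_1}/\R\one)\times(\R^{k_2}/\R\one)$. Section \ref{sec:flux} reduces recurrence to finding an energy with integrable error. Sections \ref{sec:derivatives} and \ref{sec:energy} construct that energy.

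\subsection{Recurrence without Bounded Orbits}\label{sec:flux}

The following criterion is a version of an argument of Dolgopyat \cite{Dolgopyat} and of Kunze and Ortega \cite{KO}, who used it for bouncing-ball models.

\begin{lemma}\label{lem:flux}
Let $\Phi$ be a volume preserving homeomorphism of $\R^d$. Suppose that $H$ is continuous, that $H(y)\to\infty$ as $\|y\|\to\infty$, and that $H\circ\Phi-H$ is integrable. Then $\Phi$ is Poincar\'e recurrent.
\end{lemma}

\begin{proof}
Let $\ell$ be Lebesgue measure and let $X_R=\{H\le R<H\circ\Phi\}$. By Fubini's theorem,
\[
\int\ell(X_R)\,dR=\int(H\circ\Phi-H)^+\,d\ell<\infty,
\]
so $\liminf_{R\to\infty}\ell(X_R)=0$.

Let $U$ be a ball, and let $U_0$ be the set of its points that never return to $U$. The sets $\Phi^t(U_0)$, $t\ge0$, are pairwise disjoint. Take $R$ with $U\subset\{H\le R\}$. The points of $U_0$ that stay in $\{H\le R\}$ forever form a null set, because its images are disjoint subsets of a set of finite volume. Partition the other points of $U_0$ by the first time $t$ at which they visit $X_R$, and apply $\Phi^t$ to the corresponding part. The images are disjoint subsets of $X_R$. Hence $\ell(U_0)\le\ell(X_R)$ for all large $R$, and $\ell(U_0)=0$. Applying this to all rational balls shows that almost every point returns to each of its neighborhoods.
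\end{proof}

\subsection{Derivatives of the Mirror Map}\label{sec:derivatives}

We measure $\nabla^jf$ by its norm as a multilinear form on $(\R^k,\|\cdot\|_\infty)$. Constants may depend on $k$, $\varepsilon$ and $K$. It is essential that the constant $C_N$ below does not depend on $j$.

\begin{lemma}\label{lem:derivatives}
For all $j\ge0$, $N\ge1$ and $y\in\R^k$,
\[
\|\nabla^{j+1}f(y)\|\le\varepsilon^{-j}\qquad\text{and}\qquad\|\nabla^{j+1}f(y)\|\le C_N\,\varepsilon^{-j}\,[y]^{-\min\{j,N\}/2}.
\]
\end{lemma}

\begin{proof}
If $\|w\|_\infty\le1$, the function $\ip{p(\cdot)}{w}$ is bounded by $1$ and has spectrum in $\{\|\omega\|_1\le1/(2\varepsilon)\}$. Bernstein's inequality \cite{Boas} states that a bounded function $F$ on $\R$ with spectrum in $[-B,B]$ satisfies $\|F'\|_\infty\le B\|F\|_\infty$. Applying it $j$ times along lines gives the first bound.

For the second bound, we first show that
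\begin{equation}\label{eq:symbol}
\|\nabla^iq(y)\|\le C_i'\,[y]^{-i/2}\qquad(i\ge0).
\end{equation}
Fix $y$, and put $x=q(y)$ and $b=1/(x_1\cdots x_k)$. Optimality says that $y_l-\log x_l+\varepsilon b/x_l$ does not depend on $l$. Since $1\le1/x_l\le b$, this gives $[y]\le3b^2$.

Write a competing strategy as $x+x\odot\xi$ with $\xi\perp x$, where $\odot$ is the entrywise product. Up to a term that does not depend on $\xi$, the objective that defines $g(y+w)$ is $b$ times $\ip{x\odot w/b}{\xi}-G_x(\xi)$, where
\[
G_x(\xi)=\sum_l\frac{x_l}{b}\big((1+\xi_l)\log(1+\xi_l)-\xi_l\big)+\varepsilon\Big(\prod_l\frac1{1+\xi_l}-1+\sum_l\xi_l\Big).
\]
We have $\nabla G_x(0)=0$ and $\nabla^2G_x(0)\succeq\varepsilon I$, and each derivative of $G_x$ at $0$ is bounded uniformly in $x$. By the inverse function theorem on $x^\perp$,
\[
q(y+w)=x+x\odot\Psi_x(x\odot w/b)
\]
for small $w$, where each derivative of $\Psi_x$ at $0$ is bounded uniformly in $x$. Thus $\nabla^iq(y)=O(b^{-i})$, which proves \eqref{eq:symbol}.

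Now differentiate $p$ a total of $j$ times, in directions of $\ell_\infty$ norm at most $1$. Put $i=\min\{j,N\}$ derivatives on $q$ and the others on $K$. Each of the latter costs a factor $1/\varepsilon$. The directional derivatives of $K$ of all orders form a bounded subset of Schwartz space. Indeed, one of order $n$ multiplies $\hat K$ by $n$ linear forms, each bounded by $1/2$ on the support of $\hat K$, and a partial derivative of order $M$ of this product is at most $n^M2^{M-n}$ there. So these derivatives of $K$ have uniformly bounded absolute integrals against $[z]^{N/2}$. The second bound now follows from \eqref{eq:symbol} and the inequality $[y]\le[y+\varepsilon z]\,[z]$.
\end{proof}

\subsection{An Energy with Integrable Error}\label{sec:energy}

The smooth functions of $(y_1,y_2)$ form a Lie algebra under the Poisson bracket
\[
\{F,G\}=\ip{\nabla_{y_1}F}{A\nabla_{y_2}G}-\ip{\nabla_{y_1}G}{A\nabla_{y_2}F}.
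\]
Write $\ad_FG=\{F,G\}$, and let $F_1=\eta_2f_1(y_1)$ and $F_2=\eta_1f_2(y_2)$.

We use the Baker--Campbell--Hausdorff--Dynkin theorem \cite{Reutenauer}. It states that the formal series $Z=\log(e^Xe^Y)$ is unchanged if each word of length $d$ is replaced by $1/d$ times the corresponding nested bracket. Let $Z_{m,n}$ be the part of degree $m$ in $X$ and degree $n$ in $Y$. The only nonzero parts with $mn=0$ are $X$ and $Y$. The absolute coefficients of the words of length $d$ sum to at most the coefficient of $t^d$ in $-\log(2-e^{2t})$. Evaluating at $t=1/4$ bounds this by $2\cdot4^d$. So for $m,n\ge1$, the part $Z_{m,n}$ is a combination of nested brackets whose absolute coefficients sum to at most $4^{m+n}$. We also have the formal identity
\begin{equation}\label{eq:formal}
e^{-\ad_X}Z=e^{\ad_Y}Z,
\end{equation}
because both sides equal $\log(e^Ye^X)$.

Substituting $X=F_1$ and $Y=F_2$ gives the formal energy studied in \cite{KWW,HLW}. It is usually truncated by total degree. Treating the two degrees separately is familiar from near-integrable splitting methods \cite{McLachlan}. We keep every term for which \emph{at least one} of the two degrees is small:
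\[
H_N=\sum_{\min\{m,n\}\le N}Z_{m,n}(F_1,F_2).
\]

\begin{lemma}\label{lem:energy}
Let $N\ge1$ and $\theta\le1/(5N)$. Then the series $H_N$ converges, $H_N-F_1-F_2$ is a bounded continuous function on $\mathcal Y$, and
\[
|H_N(\Phi(y))-H_N(y)|\le C\,\big([y_1]\,[y_2]\big)^{-N/2}
\]
for a constant $C$ that does not depend on $y$.
\end{lemma}

\begin{proof}
\emph{Trees.} For $m,n\ge1$, a tree of type $(m,n)$ has $m$ vertices labeled $F_1$ and $n$ vertices labeled $F_2$, and each of its edges joins different labels. Its value is obtained by placing the tensor $\nabla^dF_i$ at each vertex of label $F_i$ and degree $d$, and contracting with $A$ along each edge. Since $\|Ax\|_\infty\le\|x\|_1$ and $\|A^\intercal x\|_\infty\le\|x\|_1$, removing leaves one at a time bounds the value by the product of the norms of these tensors.

The tree has $m+n-1$ edges. So the numbers $d-1$ sum to $n-1$ over the vertices labeled $F_1$, and to $m-1$ over the vertices labeled $F_2$. Lemma \ref{lem:derivatives} therefore gives
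\begin{align}
|\text{value}|&\le\theta^{m+n}&&\text{for all }m,n\ge1,\label{eq:tree}\\
|\text{value}|&\le C\,\theta^{m+n}\big([y_1]\,[y_2]\big)^{-N/2}&&\text{if }m,n>N.\label{eq:treedecay}
\end{align}
For \eqref{eq:treedecay}, choose for each label at most $N$ vertices whose numbers $d-1$ sum to at least $N$. Use the second bound of Lemma \ref{lem:derivatives} at these vertices and the first bound elsewhere. The constant $C$ then does not depend on the tree.

\emph{Convergence.} By the product rule, $\ad_{F_1}$ sends a tree to the sum of the trees obtained by attaching a leaf labeled $F_1$ to one of its vertices labeled $F_2$. The operator $\ad_{F_2}$ acts symmetrically, up to sign. So a nested bracket of type $(m,n)$ is a signed sum of at most $n^mm^n$ trees. Hence $Z_{m,n}$ is a combination of trees whose absolute coefficients sum to at most $4^{m+n}n^mm^n$. Since $4\theta e^\theta N\le\frac45e^{1/5}<1$,
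\begin{equation}\label{eq:hook}
\sum_{\substack{m,n\ge1\\ \min\{m,n\}\le N}}(4\theta e^{\theta})^{m+n}\,n^m\,m^n<\infty .
\end{equation}
By \eqref{eq:tree}, the series $H_N-F_1-F_2$ converges uniformly. Each tree is unchanged when multiples of $\one$ are added to $y_1$ and $y_2$, so the sum is a function on $\mathcal Y$.

\emph{Cancellation.} Let $G$ be a tree of type $(m,n)$. The function $(-\ad_{F_1})^jG$ is the $j$-th derivative of $G$ in $y_2$ along $-\eta_2A^\intercal p_1(y_1)$. It is a signed sum of $n^j$ trees of type $(m+j,n)$, so it is bounded by $\theta^{m+n}(\theta n)^j$. Taylor's theorem and its counterpart in $y_1$ give
\[
G\circ S_2=e^{-\ad_{F_1}}G,\qquad G\circ S_1^{-1}=e^{\ad_{F_2}}G.
\]
In each of these expansions, the bounds \eqref{eq:tree} sum to at most $(\theta e^\theta)^{m+n}$. The same expansions hold for $G=F_1$ and $G=F_2$, where each order $j\ge1$ contributes at most one tree.

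By \eqref{eq:hook}, the function $H_N\circ S_2-H_N\circ S_1^{-1}$ is thus a series of trees whose bounds \eqref{eq:tree} are summable. We may group it by type. A term of type $(m,n)$ arises only from parts $Z_{m',n'}$ with $m'\le m$ and $n'\le n$. If $\min\{m,n\}\le N$, all these parts are present in $H_N$, so the terms of type $(m,n)$ cancel by \eqref{eq:formal}. Every remaining tree satisfies \eqref{eq:treedecay}. Hence
\[
|H_N\circ S_2-H_N\circ S_1^{-1}|\le C'\big([y_1]\,[y_2]\big)^{-N/2}.
\]
Evaluate this at $S_1(y)$, which is within a bounded distance of $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:md}]
Take $N=\lfloor1/(5\theta)\rfloor\ge2\max\{k_1,k_2\}$. The function $\eta_2\ip{u_1}{y_1}+\eta_1\ip{u_2}{y_2}$ is conserved by $\Phi$, since its two terms change by $\pm\eta_1\eta_2\gamma$. Subtract it from $H_N$ and add a large constant. By \eqref{eq:coercive} and Lemma \ref{lem:energy}, the result is a continuous function $H\ge1$ on $\mathcal Y$ that lies between two positive multiples of $[y_1]+[y_2]$. It satisfies
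\begin{equation}\label{eq:error}
|H\circ\Phi-H|\le C\,[y_1]^{-N/2}\,[y_2]^{-N/2}.
\end{equation}
The right side is integrable on $\mathcal Y$, because $N/2>k_i-1$. Lemma \ref{lem:flux} gives recurrence on $\mathcal Y$, and the diffeomorphism $(p_1,p_2)$ transfers it to the strategies.

By \eqref{eq:error}, one round increases $H$ by at most a constant times $H^{-N/2}$. So $H^{1+N/2}$ increases by a bounded amount in each round, and $[y_i^T]=O(T^{2/(N+2)})=O(T^{10\theta})$. Let $\hat x_1=\frac1T\sum_{t=1}^Tx_1^t$ and $\hat x_2=\frac1T\sum_{t=0}^{T-1}x_2^t$. Their duality gap is
\[
\max_j(A\hat x_2)_j-\min_l(A^\intercal\hat x_1)_l\le\osc(A\hat x_2)+\osc(A^\intercal\hat x_1)=\sum_{i=1}^2\frac{\osc(y_i^T-y_i^0)}{\eta_iT},
\]
which is $O(T^{-1+10\theta})$.
\end{proof}

\begin{remark}
The rule \eqref{eq:md} does not have finite regret against arbitrary opponents. If the opponent moves her vector $y$ around the triangle $y,\ y+h,\ y+h'$, the agent's regret changes by
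\[
\big(\ip{p(y+h')-p(y)}{h}-\ip{p(y+h)-p(y)}{h'}\big)/\eta .
\]
This expression is antisymmetric in $h,h'$, and it vanishes for all small triangles only if $p$ is affine. Repeating a suitable triangle therefore forces linear regret.
\end{remark}

\section{Volume Preservation Excludes Finite Regret}\label{sec:impossible}

One might hope that a rule with more memory could have the advantages of both \eqref{eq:safeplay} and \eqref{eq:md}. Consider then an arbitrary learning rule. It consists of a measurable state space $S$, a measurable strategy map $x:S\to\Delta^k$, and a measurable update $U_v:S\to S$ for each $v\in[-1,1]^k$. It \emph{preserves} a measure $\mu$ if $\mu(U_v^{-1}B)=\mu(B)$ for all $v$ and all measurable $B$.

A \emph{regret certificate} is a family of measurable functions $V_1,\dots,V_k:S\to[0,\infty)$ such that
\begin{equation}\label{eq:certificate}
\ip{2e_j-x(s)-x(U_vs)}{v}\le V_j(s)-V_j(U_vs)\qquad\text{for all }s,v,j.
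\end{equation}
A certificate gives $\mathrm{Reg}_T(e_j)\le V_j(s^0)$. Conversely, if the regret from each state is bounded, then its supremum over all finite payoff sequences satisfies \eqref{eq:certificate}. We call a certificate \emph{confining} if $\mu\{\sum_jV_j\le M\}<\infty$ for every $M$. This is the property that traps self-play in a set of finite volume, as Poincar\'e's theorem requires. For unconstrained gradient descent, the energies $V_j=\|x-e_j\|_2^2/\eta$ have all these properties with respect to Lebesgue measure \cite{BGP}.

\begin{theorem}[Impossibility]\label{thm:impossible}
For $k\ge2$, no learning rule on $\Delta^k$ both preserves a nonzero measure $\mu$ and has a regret certificate that is confining for $\mu$.
\end{theorem}

In particular, \eqref{eq:safeplay}, which has the certificate $V_j=-2y_j/\eta$, preserves no nonzero locally finite measure.

The proof derives a symmetry from volume preservation for small payoffs. It then extends the symmetry to arbitrarily large payoffs, to which a bounded strategy cannot respond. The extension is the content of the next lemma, which makes no assumption on the growth of the measure at infinity.

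\begin{lemma}\label{lem:continuation}
Let $\nu$ be a locally finite Borel measure on $\{(R,w)\in\R^k\times\R^k:\|w\|_2\le L\}$, and let $\nu_t$ be its image under $(R,w)\mapsto R+tw$. If $\nu_t=\nu_{-t}$ for $|t|\le1$, then $\nu_t=\nu_{-t}$ for all real $t$.
\end{lemma}

\begin{proof}
Fix $\tau>1$ and $\rho>0$, and let $M>\rho+\tau L$. Let $\nu^M$ be the restriction of $\nu$ to $\|R\|_2\le M$, and let $m_M$ be its mass. Its image $\nu^M_t$ agrees with $\nu_t$ on the ball of radius $M-|t|L$. For $\|z\|_2\le\rho$ and $\lambda>0$, define the entire function
\[
F(t)=\int\Big(e^{-\lambda\sum_j(R_j+tw_j-z_j)^2}-e^{-\lambda\sum_j(R_j-tw_j-z_j)^2}\Big)\,d\nu^M .
\]
For complex $t$ with $|t|\le2\tau$, we have $|F(t)|\le2m_Me^{4\lambda L^2\tau^2}$. For $t\in[-1,1]$, the contributions of the ball of radius $M-L$ cancel, so $|F(t)|\le2m_Me^{-\lambda(M-L-\rho)^2}$.

Consider the disc $|t|<2\tau$ slit along $[-1,1]$. Let $\kappa>0$ be the harmonic measure of the slit seen from $\tau$. It depends only on $\tau$. The maximum principle for the subharmonic function $\log|F|$ gives
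\[
|F(\tau)|\le2m_M\exp\Big(\lambda\big(4L^2\tau^2-\kappa(M-L-\rho)^2\big)\Big).
\]
Fix $M$ so large that the exponent is negative, and let $\lambda\to\infty$. Then $(\lambda/\pi)^{k/2}F(\tau)\to0$ uniformly for $\|z\|_2\le\rho$. As a function of $z$, this is the convolution of $\nu^M_\tau-\nu^M_{-\tau}$ with a Gaussian approximate identity. So $\nu_\tau=\nu_{-\tau}$ on the open ball of radius $\rho$, and $\rho$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:impossible}]
Suppose that such a rule exists. We add a regret counter to its state. Let
\[
\hat S=\{(s,R)\in S\times\R^k: R_j\le-V_j(s)\text{ for all }j\},
\]
and let $\hat\mu$ be the restriction to $\hat S$ of the product of $\mu$ and Lebesgue measure. Confinement makes $\mu$ $\sigma$-finite, and it gives finite $\hat\mu$-measure to every set on which $R$ is bounded. Also $\hat\mu\ne0$.

Put $w(s,v)=v-\ip{x(s)}{v}\one$ and
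\[
\hat U_v(s,R)=\big(U_vs,\ R+w(s,v)+w(U_vs,v)\big).
\]
This map preserves the product measure on $S\times\R^k$, since it acts on $R$ by translations. By \eqref{eq:certificate}, it sends $\hat S$ into $\hat S$. So the image of $\hat\mu$ under $\hat U_v$ is at most $\hat\mu$.

Let $n_v$ be the image of $\hat\mu$ under $\pi_v(s,R)=R+w(s,v)$. Since $\pi_{-v}\circ\hat U_v=\pi_v$, we obtain $n_v\le n_{-v}$. Exchanging $v$ and $-v$ gives $n_v=n_{-v}$ for all $v\in[-1,1]^k$.

Fix $j$ and apply Lemma \ref{lem:continuation} to the image of $\hat\mu$ under $(s,R)\mapsto(R,w(s,e_j))$. It gives $n_{te_j}=n_{-te_j}$ for every real $t$. For $t>0$, the $j$-th coordinate of $\pi_{-te_j}(s,R)$ is $R_j-t(1-x_j(s))$, which is nonpositive. So the $j$-th coordinate of $\pi_{te_j}$ is also nonpositive almost everywhere:
\[
R_j+t\,(1-x_j(s))\le0\qquad\hat\mu\text{-almost everywhere.}
\]
Letting $t\to\infty$ through the integers gives $x_j(s)=1$ almost everywhere. This cannot hold for both $j=1$ and $j=2$.
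\end{proof}

\section{Conclusion}

The cycles of continuous-time learning in matrix games can be reproduced by discrete-time rules with a fixed step-size. They can be combined with finite regret against every opponent, or with volume preservation. The combination found in \cite{BGP}, where a confining energy bounds the regret of a volume preserving rule, is not available on the simplex.

Our results have two limitations. The rule with finite regret uses random proposals, and we do not know whether a smooth deterministic rule can replace it. The theorem for mirror descent does not assert that orbits are bounded, and it does not cover unmodified multiplicative weights, because the softmax map satisfies neither estimate of Lemma \ref{lem:derivatives}.

\end{document}
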